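\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\mathrm{ReLU}^3}
\newcommand{\tH}{\widetilde H}
\newcommand{\tL}{\widetilde L}

\title[Optimal width in dimension and confidence]{Optimal Dependence of the Width on Dimension and Confidence for Over-parameterized Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gradient descent (GD) and natural gradient descent (NGD) are known to train two-layer $\relu$ physics-informed neural networks in $d$ space dimensions at a linear rate, with probability $1-\delta$, once the width is of order $d^8\log^7(1/\delta)$. For NGD with smooth activations the known width is $d^6\log^3(1/\delta)$. We determine how far these factors can be lowered for the heat equation, when the number and the separation of the samples are fixed. For tanh networks, the optimal width for both methods is
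\[
\Theta\big(\log(1/\delta)+d^{-2}\log^2(1/\delta)\big),
\]
an expression that decreases with the dimension. For $\relu$, width $\mathcal O(\log^2(1/\delta))$ suffices uniformly in $d$, and the exponent $2$ is optimal for both methods. Progress of NGD is measured after dividing the equation by $d$, which does not change its iterates. The lower bounds hold for every sample set and all bounded data. The main one comes from a few exceptionally large neurons, which make the first step multiply the loss by any prescribed factor. The dimension does affect the running time: at the learning rates considered, GD needs $\Omega(d^2)$ iterations, while NGD needs $\mathcal O(\log d)$.
\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} solve a partial differential equation by minimizing its residual at finitely many sample points. Much of their appeal lies in high dimensions, where grids are unavailable. They are trained by first-order methods such as gradient descent (GD), or, when high accuracy is wanted, by natural gradient descent (NGD) \cite{MZ}.

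For wide networks, the neural tangent kernel \cite{JGH,DZPS} explains why these methods converge. Xu, Du, Kong, Shan, Li and Huang \cite{Xu} studied two-layer PINNs for the heat equation in $d$ space dimensions. Let $n$ be the number of samples and $\lambda_0$ the least eigenvalue of the limiting Gram matrix. They proved that, with probability $1-\delta$, the loss obeys a geometric bound at every iteration, provided that the width satisfies
\begin{equation}\label{eq:known}
m\gtrsim \frac{d^8}{\lambda_0^4}\log^6\frac{md}{\delta}\,\log\frac n\delta
\qquad\text{or}\qquad
m\gtrsim \frac{d^6}{\lambda_0^3}\log^2\frac{md}{\delta}\,\log\frac n\delta .
\end{equation}
The first condition is for GD and NGD with $\relu$, and the second is for NGD with smooth activations.

The powers of $d$ and of $\log(1/\delta)$ have a common origin. The Laplacian multiplies each neuron by the squared norm of its weights, so the entries of the Gram matrix are sums of large, heavy-tailed terms. In \cite[Remarks 3.9 and 4.8]{Xu}, a dependence on $d$ is described as inevitable, and the relation between $\lambda_0$ and $d$ is left open. In this paper we show that the size of these terms costs nothing in width, whereas their tails have a cost that no analysis can remove.

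\subsection{Contributions}
\begin{itemize}
\item We prove lower bounds on the failure probability for every sample set and all bounded data. With probability at least $e^{-Cd\sqrt m}$, the first step of GD or NGD multiplies the loss by any prescribed factor (Theorem \ref{thm:spike}). Hence the exponents $7$ and $3$ of $\log(1/\delta)$ in \eqref{eq:known} cannot be lowered below $2$, even if a constant prefactor is allowed in the conclusion.

\item We prove upper bounds with exponent $2$ that do not grow with $d$ (Theorem \ref{thm:upper}). They involve the least eigenvalue of a rescaled Gram matrix, which we bound from below independently of $d$ (Lemma \ref{lem:eig}).

\item For tanh, we show that the failure probability of both methods is $\exp(-\Theta(\min\{m,d\sqrt m\}))$. For NGD with $\relu$ it is $\exp(-\Theta(\sqrt m))$. The constants are independent of $d$ (Corollary \ref{cor:main}).

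\item We show that at the learning rates of \cite{Xu}, GD needs $\Omega(d^2)$ iterations, however wide the network is (Theorem \ref{thm:slow}).
\end{itemize}

\subsection{Related Works}

\textbf{Sufficient widths.} Gao, Gu and Ng \cite{GGN} proved convergence of GD for PINNs at a width polynomial in $1/\delta$. Song, Park and Kang \cite{SPK} treated gradient flow for equations of any order, with widths that are high powers of $d$. The analysis of NGD in \cite{Xu} extends the regression results of \cite{ZMG,Cai}. Later work covers general linear constraints \cite{Lyu}, stochastic Adam \cite{Gao}, and regularized second-order methods at infinite width \cite{RSS}. Jin and Wu \cite{JW} bounded the extreme eigenvalues of the Gram matrix for the Poisson equation and bias-free networks. For a fixed number and separation of samples, their lower bound tends to zero as $d$ grows.

\textbf{Necessary widths.} Lower bounds are known in terms of the margin in classification \cite{MOSW}, and for the output scale at which the kernel approximation is valid \cite{BL}. We know of no earlier lower bound in terms of the confidence for PINNs, nor of a dimension-free width in the setting of \cite{Xu}.

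\textbf{Techniques.} Rebalancing the blocks of the Gram matrix was proposed as an algorithm in \cite{WYP}; here it is only a device in the proofs. Stability of the Jacobian on a Euclidean ball, with a count of sign changes, follows \cite{OS,ZMG}. Hermite expansions were used for eigenvalue bounds in \cite{OS,NMM}, and our path-length estimate is related to those for quadratics in \cite{GBR}. That large deviations of heavy-tailed sums come from single terms is classical \cite{Nag}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $I\{\cdot\}$ for an indicator. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. \emph{No constant depends on $d$, $m$ or $\delta$.} Their other dependencies are stated at the start of Sections \ref{sec:upper} and \ref{sec:lower}.

\subsection{Organization of this Paper}
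Section \ref{sec:setup} fixes the setting. Section \ref{sec:upper} gives the upper bounds and Section \ref{sec:lower} the lower bounds. Sections \ref{sec:lim} and \ref{sec:con} discuss limitations and conclude. The proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

As in \cite{GGN,Xu}, we consider
\[
\partial_{x_0}U-\Delta U=f\ \text{ in }(0,T)\times\Omega,\qquad
U=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega),
\]
where $\Omega\subset\R^d$ and $f,g$ are bounded. Points $x'$ of $[0,T]\times\bar\Omega$ satisfy $\|x'\|\le1$, and $x=(x',1)\in\R^{d+2}$ is the augmented point. The network is $m^{-1/2}\sum_{r=1}^m a_r\sigma(w_r^Tx)$. The signs $a_r$ are uniform on $\{\pm1\}$ and stay fixed. The weights $W=(w_1,\dots,w_m)$ start from $\mathcal N(0,I)$, independently of the signs. We split a weight vector as $w=(w',w_b)$ and $w'=(w_0,w_s)$, where $w_0$, $w_s\in\R^d$ and $w_b$ are the time, space and bias parts.

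\begin{assumption}\label{ass:data}
The samples $x_1,\dots,x_{n_1}$ are interior and $x_{n_1+1},\dots,x_n$ are initial or boundary samples, where $n=n_1+n_2$ and $n_1,n_2\ge1$. Their pairwise distances are at least $\theta\in(0,1]$.
\end{assumption}

We call the last $n_2$ samples boundary samples. The activation is either $\relu$, with $\sigma'''(z)=6I\{z\ge0\}$, or \emph{smooth} in the following sense, which is implied by \cite[Assumption 4.3]{Xu}.

\begin{assumption}\label{ass:smooth}
$\sigma\in C^\infty(\R)$ is not a polynomial, and its derivatives of orders $1$ to $4$ are bounded.
\end{assumption}

Put $z_i=w^Tx_i$ and
\[
\psi_i(w)=\frac{\sigma'(z_i)w_0-\sigma''(z_i)\|w_s\|^2}{d}\quad(i\le n_1),\qquad
\psi_i(w)=\sigma(z_i)\quad(i>n_1).
\]
Let $(n(i),y_i)$ be $(n_1,f(x_i')/d)$ in the first case and $(n_2,g(x_i'))$ in the second. Define
\[
v_i(W)=\frac1{\sqrt{n(i)}}\Big(\frac1{\sqrt m}\sum_{r=1}^m a_r\psi_i(w_r)-y_i\Big),\qquad
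u=Dv,\qquad D=\operatorname{diag}(dI_{n_1},I_{n_2}).
\]
Then $L=\frac12\|u\|^2$ is the loss of \cite{Xu}. We call $\tL=\frac12\|v\|^2$ the \emph{balanced loss}; it satisfies $\tL\le L\le d^2\tL$. Let $J$ and $K=D^{-1}J$ be the Jacobians of $u$ and $v$, and let $J_r,K_r$ be their blocks for neuron $r$. With the expectation taken at initialization, set
\[
H=\E[JJ^T],\qquad \tH=\E[KK^T]=D^{-1}HD^{-1},\qquad
\lambda_0=\lambda_{\min}(H),\qquad \lambda_*=\lambda_{\min}(\tH).
\]
The matrix $H$ is denoted $H^\infty$ in \cite{Xu}.

The step $\xi=W(k+1)-W(k)$ is $-\eta J^Tu$ for GD and $-\eta J^T(JJ^T)^{-1}u$ for NGD. Equivalently,
\begin{equation}\label{eq:step}
\xi=-K^T\alpha,\qquad \alpha=\eta D^2v\ \text{ (GD)},\qquad \alpha=\eta(KK^T)^{-1}v\ \text{ (NGD)}.
\end{equation}
The NGD step is the shortest solution of $K\xi=-\eta v$. It is the same for $L$ and $\tL$, and we measure its progress by $\tL$. Accordingly, put
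\[
(\mathcal E,\gamma)=
\begin{cases}
(L,\ 1-\eta\lambda_0/2)&\text{for GD with }0<\eta\le1/\|H\|,\\
(\tL,\ 1-\eta)&\text{for NGD with }0<\eta<1.
\end{cases}
\]
These contraction factors are the ones in \cite{Xu}. For $A\ge1$, the \emph{failure event} is
\[
\F_A=\{\mathcal E(k)>A\gamma^k\mathcal E(0)\text{ for some }k,\text{ or some step is undefined}\}.
\]

\section{Dimension-Free Convergence of GD and NGD for Two-Layer PINNs}\label{sec:upper}

In this section, constants depend only on $\sigma$, on a bound for $|f|$ and $|g|$, and, for NGD, on $\eta$. We first show that $\lambda_*$ does not deteriorate with the dimension. Let $\Psi(w)\in\R^n$ have entries $\psi_i(w)/\sqrt{n(i)}$, where $w\sim\mathcal N(0,I)$.

\begin{lemma}\label{lem:eig}
We have $\lambda_0/d^2\le\lambda_*\le\lambda_0$ and $\lambda_*D^2\preceq H\preceq CD^2$. Moreover:

(1) For $\relu$, $\displaystyle\lambda_*\ge \frac{c\,\theta^5}{n\log^{5/2}(2n/\theta)}$.

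(2) For $\relu$ and for smooth $\sigma$, there is $\underline\lambda>0$, depending only on $n,\theta,\sigma$, such that $\tH\succeq\operatorname{Cov}(\Psi)\succeq\underline\lambda I$.
\end{lemma}

The next lemma gives the stability of the Jacobian.

\begin{lemma}\label{lem:stab}
Let $0<\varepsilon\le1/2$, $t\ge1$ and $R^2\ge t/\lambda_*$. Put $\zeta=\varepsilon\sqrt{\lambda_*}$ and $B=\log(2+1/\zeta)$. Suppose that
\[
m\ge C\Big(\frac{B^6R^2}{\zeta^6}+\frac{R^4}{\zeta^2}\Big)\ \text{ for }\relu,\qquad
m\ge \frac C{\zeta^2}\Big(B^2R^2+\frac{R^4}{d^2}\Big)\ \text{ for smooth }\sigma .
\]
Then with probability at least $1-3e^{-t}$ we have $\|v(0)\|\le C\sqrt t$, and all $W,\widehat W$ within distance $R$ of $W(0)$ satisfy
\begin{equation}\label{eq:stab}
\|K(W)-K(\widehat W)\|\le\varepsilon\sqrt{\lambda_*},\qquad
\|H^{-1/2}J(W)J(\widehat W)^TH^{-1/2}-I\|\le\varepsilon .
\end{equation}
\end{lemma}

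\begin{remark}
The proofs in \cite{Xu} bound every neuron by the largest one, whose squared norm is at most of order $d\log(md/\delta)$. We prove stability only around a set of initializations of probability $1/2$. By Gaussian isoperimetry, all initializations but a fraction $e^{-t}$ lie within distance $\sqrt{2t}$ of this set. The confidence therefore enters only through the radius $R$.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$, $t=\log(3/\delta)$ and $\ell=\log(2+1/\lambda_*)$. For both GD and NGD we have $P(\F_1)\le\delta$ in each of the following cases.

(1) $\sigma$ is $\relu$ and $\displaystyle m\ge C\ell^{10}\Big(\frac t{\lambda_*^4}+\frac{t^2}{\lambda_*^3}\Big)$.

(2) $\sigma$ is smooth and $\displaystyle m\ge C\ell^{4}\Big(\frac t{\lambda_*^2}+\frac{t^2}{d^2\lambda_*^3}\Big)$.
\end{theorem}

\begin{remark}
Up to powers of $\ell$, the crude bound $\lambda_*\ge\lambda_0/d^2$ gives the widths $d^8t^2/\lambda_0^4$ and $d^4t^2/\lambda_0^3$, to be compared with \eqref{eq:known}. Lemma \ref{lem:eig} removes $d$ altogether. For $\relu$, a width of order $n^4\theta^{-20}t^2$, up to powers of $\log(2n/\theta)$, suffices in every dimension.
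\end{remark}

\section{Lower Bounds for GD and NGD}\label{sec:lower}

In this section GD uses $\eta=\bar\eta/\|H\|$ with a fixed $\bar\eta\in(0,1]$, and NGD uses a fixed $\eta\in(0,1)$. Constants, including $m_0$ and $d_0$, may now also depend on $n$, $\theta$, $A$ and $\bar\eta$. By Lemma \ref{lem:eig}, $\lambda_*\asymp1$, and $\eta\asymp d^{-2}$ for GD. All statements hold for every problem that satisfies Assumption \ref{ass:data}.

\begin{theorem}\label{thm:spike}
Let $A\ge1$ and $m\ge m_0$. The probability that $\mathcal E(1)>A\,\mathcal E(0)$ is at least

(1) $e^{-Cd\sqrt m}$ for GD and NGD, if $\sigma$ is smooth and $\sigma''(z),\sigma'''(z)\to0$ as $|z|\to\infty$;

(2) $e^{-Cd\sqrt m}$ for GD with $\relu$;

(3) $e^{-C\sqrt m}$ for NGD with $\relu$.
\end{theorem}

\begin{remark}
Part (1) covers the tanh, logistic, softplus and swish activations. It is caused by the Laplacian. A neuron with $\|w_s\|^2\asymp d\sqrt m$ contributes as much to an interior residual as all the ordinary neurons together. We use two such neurons that nearly cancel. The first step saturates one of them and leaves the other in place. There is no such effect in regression with these activations, because the gradient of a neuron is then globally Lipschitz and the term $R^4/d^2$ in Lemma \ref{lem:stab} is absent.
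\end{remark}

The dimension has disappeared from the width, but it remains in the running time of GD. Let $\mu\le C$ be the norm of the boundary block of $H$.

\begin{theorem}\label{thm:slow}
Let $\sigma$ be $\relu$ or smooth, $d\ge d_0$ and $m\ge m_0$. For every $\eta\le1/\|H\|$, with probability at least $9/10$, GD satisfies
\[
L(k)\ge c\,(1-2\eta\mu)^{2k}\ge c\,e^{-Ck/d^2}\qquad\text{for all }k\ge0 .
\]
The constants here do not depend on $\eta$.
\end{theorem}

Thus GD needs $\Omega(d^2\log(1/\epsilon))$ iterations to reach $L\le\epsilon$ for small $\epsilon$. By Theorem \ref{thm:upper} and $L\le d^2\tL$, NGD needs $\mathcal O(\log(d/\epsilon))$ at a fixed confidence.

When $m<d^2$, it is cheaper to displace all neurons by a constant than to make one of them large.

\begin{theorem}\label{thm:linear}
Let $\sigma=\tanh$, $A\ge1$ and $m\ge m_0$. Then $P(\F_A)\ge e^{-Cm}$ for GD and NGD.
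\end{theorem}

Let $m_A(\delta)$ be the least positive integer such that $P(\F_A)\le\delta$ for all $m\ge m_A(\delta)$. Combining the bounds gives the main result.

\begin{corollary}\label{cor:main}
Fix $A\ge1$. Uniformly in $d\ge1$, $m\ge m_0$ and $\delta\le c$, the following hold.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
& $-\log P(\F_A)$ & $m_A(\delta)$\\ \hline
$\tanh$, GD and NGD & $\asymp\min\{m,d\sqrt m\}$ & $\asymp\log\frac1\delta+d^{-2}\log^2\frac1\delta$\\
$\relu$, NGD & $\asymp\sqrt m$ & $\asymp\log^2\frac1\delta$\\
$\relu$, GD & in $[c\sqrt m,\ Cd\sqrt m]$ & in $[c\,d^{-2}\log^2\frac1\delta,\ C\log^2\frac1\delta]$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
For fixed $d$, the losses $L$ and $\tL$ differ by a bounded factor, and $A$ is arbitrary. The lower bound $m\gtrsim\log^2(1/\delta)$ therefore applies verbatim to the conclusions of \cite[Theorems 3.7 and 4.7]{Xu}. In particular, the single factor $\log(1/\delta)$ displayed in the summary in \cite[Section 1.1]{Xu} cannot be the whole dependence on $\delta$.
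\end{remark}

\section{Limitations}\label{sec:lim}

Our lower bounds concern guarantees that hold at every iteration with a fixed prefactor, as those of \cite{Xu} do. They do not say that training never recovers. For GD with $\relu$, a factor $d^2$ remains between the bounds on the width. For NGD, passing from $\tL$ to $L$ costs a prefactor $d^2$, or $\mathcal O(\log d)$ further iterations. Finally, the width is dimension-free at fixed $n$ and $\theta$, or at fixed $\lambda_*$. We do not claim this at fixed $\lambda_0$, nor that our powers of $\lambda_*$ are optimal.

\section{Conclusion and Discussion}\label{sec:con}

For separated samples, the width needed to train a two-layer PINN does not grow with the dimension. In each fixed dimension it must grow like $\log^2(1/\delta)$, and for tanh we have found the joint dependence up to constants. The dimension separates GD from NGD through the number of iterations. It would be interesting to find the probability that training fails to converge at all, and the corresponding exponents for deep networks and higher-order equations.

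\appendix
\section*{Appendix}

\section{Proof of Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:eig}}
\begin{proof}
Lemma \ref{lem:point} gives $\operatorname{tr}\tH\le C$, and the first assertions follow from $H=D\tH D$. For $b\in\R^n$ let $F=\sum_ib_i\psi_i$, and let $F_q$ be its component of degree $q$ in the Hermite expansion. Then
\begin{equation}\label{eq:chaos}
\E\|\nabla F\|^2=\sum_{q\ge1}q\,\E F_q^2\ \ge\ \sum_{q\ge1}\E F_q^2=\operatorname{Var}F .
\end{equation}
Hence $\tH\succeq\operatorname{Cov}(\Psi)$. It remains to bound these two quantities from below by multiples of $\|b\|^2$. The weights $n(i)^{-1/2}$ then cost a factor of at most $n$.

\emph{The $\relu$ case.} Let $\hat x_i=x_i/\|x_i\|$. We have $x_i^Tx_l\ge0$. For $i\ne l$, the $2\times2$ minors of $(x_i,x_l)$ that use the last coordinate form the vector $x_i'-x_l'$. So the sine of the angle between $x_i$ and $x_l$ is at least $\theta/2$, and
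\[
0\le\hat x_i^T\hat x_l\le e^{-\theta^2/8}.
\]
Let $h_q=\mathrm{He}_q/\sqrt{q!}$ be the normalized Hermite polynomial. By homogeneity,
\[
\E[\sigma(w^Tx)h_q(w^T\hat x_i)]=\hat\sigma_qG_i(x),\qquad G_i(x)=\|x\|^{3-q}(\hat x_i^Tx)^q .
\]
For even $q\ge4$, four integrations by parts give $\hat\sigma_q=6\,\mathrm{He}_{q-4}(0)/\sqrt{2\pi q!}$, so $\hat\sigma_q^2\asymp q^{-9/2}$. Differentiating in $x$ gives $\E[\psi_l(w)h_q(w^T\hat x_i)]=\hat\sigma_qM_{il}$. Here $M_{il}=G_i(x_l)$ for $l>n_1$, and $M_{il}=d^{-1}(\partial_{x_0}-\Delta)G_i(x_l)$ for $l\le n_1$.

Since $|\Delta G_i|/d\le\|\nabla^2G_i\|$, we have $|M_{il}|\le Cq^2e^{-(q-2)\theta^2/8}$ for $i\ne l$. For $i>n_1$, $M_{ii}=\|x_i\|^3\ge1$. For $i\le n_1$, put $P_i=\hat x_i\hat x_i^T$. Then
\[
\nabla G_i(x_i)=3\|x_i\|x_i,\qquad \nabla^2G_i(x_i)=\|x_i\|\big(6P_i-(q-3)(I-P_i)\big).
\]
The time coordinate of $x_i$ is nonnegative, and the trace of $P_i$ over the spatial coordinates is at most $1/2$. So $M_{ii}\ge(q-3)/2-3\ge1$ for $q\ge12$.

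Let $q\ge q_0=C\theta^{-2}\log(2n/\theta)$ be even. The off-diagonal entries of $M$ are then at most $1/(2n)$ in absolute value, so $\|Mb\|\ge\|b\|/2$. The functions $h_q(w^T\hat x_i)$ have the Gram matrix $((\hat x_i^T\hat x_l)^q)$, whose norm is at most $2$. Therefore
\[
2\,\E F_q^2\ge\sum_i\big(\E[Fh_q(w^T\hat x_i)]\big)^2=\hat\sigma_q^2\|Mb\|^2\ge cq^{-9/2}\|b\|^2 .
\]
Summing in \eqref{eq:chaos} gives $\E\|\nabla F\|^2\ge cq_0^{-5/2}\|b\|^2$ and $\operatorname{Var}F\ge cq_0^{-7/2}\|b\|^2$.

\emph{The smooth case.} Suppose that $\operatorname{Var}F\to0$ along a sequence of dimensions, $\theta$-separated samples and unit vectors $b$, with $n_1,n_2$ fixed. Passing to a subsequence, $b$ converges, and either $d$ is constant or $d\to\infty$.

If $d$ is constant, we may assume that the samples converge. In the limit $F$ is constant. Write $F(w)=\mathcal T[\sigma(w'^Tx'+w_b)]$, where $\mathcal T$ is the combination, with coefficients $b_i$, of the sampled differential operators and evaluations in $x'$. Differentiate once in $w_b$, and by a multi-index $\nu$ in $w'$ at $w'=0$. This gives $\sigma^{(|\nu|+1)}(w_b)\,\mathcal T[(x')^\nu]=0$ for all $w_b$. Since $\sigma$ is not a polynomial, $\mathcal T$ annihilates all polynomials. The samples are distinct, so $b=0$, a contradiction.

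If $d\to\infty$, rotate the spatial coordinates so that the samples lie in a fixed copy of $\R^{n+2}$, and assume that they converge. For $i\le n_1$, the $L^2$ norm of $\psi_i+\sigma''(z_i)$ is $\mathcal O(d^{-1/2})$. In the limit, $\sum_ib_i\varphi_i(w^Tx_i)$ is constant, with $\varphi_i\in\{\sigma,-\sigma''\}$. Take $i$ with $b_i\ne0$. For each $l\ne i$, differentiate in a direction orthogonal to $x_l$ but not to $x_i$. This gives $\varphi_i^{(n-1)}\equiv0$, again a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
By Hoeffding's inequality, $|\sum_ra_r|\le\sqrt{2mt}$ with probability at least $1-2e^{-t}$. Fix such signs. Take $\beta_i$ from Lemma \ref{lem:point}, and put $B_0=C_0B$ and $\tau=c_0\zeta^2/B_0^2$. For weights $W^\circ$ define
\[
S_1=\frac1m\sum_{r,i}\frac{\beta_i(w_r^\circ)^2\,I\{\beta_i(w_r^\circ)>B_0\}}{n(i)},\qquad
S_2=\frac1m\sum_{r,i}\frac{I\{|x_i^Tw_r^\circ|\le2\tau\}}{n(i)},
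\]
and write $K^\circ=K(W^\circ)$. Note that $\sum_i1/n(i)=2$. If $W^\circ$ is standard Gaussian, then Lemma \ref{lem:point} and the independence of the neurons give
\[
\E S_1\le Ce^{-cB_0},\quad \E S_2\le C\tau,\quad
\E\|K^\circ K^{\circ T}-\tH\|_F^2\le\frac Cm,\quad \E\|v(W^\circ)\|^2\le Ct .
\]
Let $\mathcal G$ be the set where each of these four quantities is at most $8$ times its bound. It has Gaussian measure at least $1/2$. By Lemma \ref{lem:standard}(1), with probability at least $1-e^{-t}$ some $W^\circ\in\mathcal G$ lies within distance $\sqrt{2t}\le CR$ of $W(0)$.

Let $\|W-W(0)\|\le R$ and $\xi=W-W^\circ$. Then $\sum_r\|\xi_r\|^2\le CR^2$ and $\sum_r\|\xi_r\|^4\le CR^4$. Apply Lemma \ref{lem:point} to each neuron, separating the terms with $\beta_i>B_0$. For $\relu$, use also $I\{|z|\le2\|\xi_r\|\}\le I\{|z|\le2\tau\}+\|\xi_r\|^2/\tau^2$. We obtain
\[
\|K(W)-K^\circ\|_F^2\le C\Big(S_1+\frac{B_0^2R^2}m\Big)+C
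\begin{cases}
\dfrac{R^4}{md^2}&\text{for smooth }\sigma,\\[2ex]
\dfrac{R^4}m+B_0^2S_2+\dfrac{B_0^2R^2}{m\tau^2}&\text{for }\relu .
\end{cases}
\]
Choose $C_0$ large and $c_0$ small. The condition on $m$ then gives $\|K(W)-K^\circ\|\le\zeta/4$, which implies the first bound in \eqref{eq:stab}. Since $m\ge CR^2/\zeta^2\ge C/(\varepsilon\lambda_*)^2$, we also have $\|K^\circ K^{\circ T}-\tH\|\le\varepsilon\lambda_*/4$.

Let $\Gamma=H^{-1/2}D$. Then $H^{-1/2}J=\Gamma K$, $\Gamma\tH\Gamma^T=I$ and $\Gamma^T\Gamma=\tH^{-1}$. Hence
\[
\|\Gamma K^\circ(\Gamma K^\circ)^T-I\|\le\varepsilon/4,\qquad \|\Gamma K(W)-\Gamma K^\circ\|\le\varepsilon/4,
\]
and the second bound in \eqref{eq:stab} follows by expanding the product. The same estimate gives $\|K\|\le C$ on the segment from $W^\circ$ to $W(0)$. Thus $\|v(0)\|\le\|v(W^\circ)\|+C\sqrt{2t}\le C\sqrt t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
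\begin{proof}
Let $\bar K$ and $\bar J$ be the averages of the Jacobians over the segment from $W(k)$ to $W(k+1)$. Then $v(k+1)-v(k)=\bar K\xi$. This also holds for $\relu$: along the segment, a preactivation either vanishes at most once or is constant, and in the latter case the term with $\sigma'''$ does not contribute. We work on the event of Lemma \ref{lem:stab} and show by induction that the iterates stay within distance $R$ of $W(0)$.

\emph{NGD.} Take $\varepsilon=\sqrt{1-\eta}/3$ and $R=C\sqrt{t/\lambda_*}$. Suppose that up to time $k$ the iterates are in the ball and $\|v(j)\|\le(1-\eta)^{j/2}\|v(0)\|$. By \eqref{eq:stab}, $KK^T\succeq\frac12\lambda_*I$ in the ball, so the $j$-th step has length at most $\eta\sqrt{2/\lambda_*}\,\|v(j)\|$. These lengths sum to at most $2\sqrt{2/\lambda_*}\,\|v(0)\|\le R$, so $W(k+1)$ is in the ball. Since $v(k+1)=(1-\eta)v(k)+(\bar K-K)\xi$,
\[
\|v(k+1)\|\le(1-\eta+\sqrt2\,\varepsilon\eta)\|v(k)\|\le\sqrt{1-\eta}\,\|v(k)\| .
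\]
The last inequality uses $\sqrt{1-\eta}-(1-\eta)\ge\frac12\eta\sqrt{1-\eta}$.

\emph{GD.} Here $\|u(0)\|$ is typically of order $d$, so the usual bound $\|u(0)\|/\sqrt{\lambda_0}$ on the path length is too weak. By Lemma \ref{lem:eig}, the spectrum of $H$ lies in $[\lambda_*,C]\cup[\lambda_*d^2,Cd^2]$. It therefore meets only $N\le C\ell$ of the intervals $[2^j,2^{j+1})$. Let $\Pi_j$ be the corresponding spectral projections and put $V(p)=\sum_j\|\Pi_jp\|$, so that $\|p\|\le V(p)\le\sqrt N\|p\|$.

Take $\varepsilon\le1/(10\sqrt N)$ and $R=C\sqrt{Nt/\lambda_*}$, and put $p(k)=H^{-1/2}u(k)=\Gamma v(k)$. If $W(k)$ is in the ball, the next step has length at most $1.1\,\eta\|Hp(k)\|$. If $W(k+1)$ is in the ball as well, then
\begin{equation}\label{eq:rec}
p(k+1)=p(k)-\eta(I+E_k)Hp(k),\qquad\|E_k\|\le\varepsilon .
\end{equation}
As $0\preceq\eta H\preceq I$, we have $\|(I-\eta H)\Pi_jp\|\le\|\Pi_jp\|-\frac\eta2\|H\Pi_jp\|$. Summing over $j$ gives
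\[
V(p(k+1))\le V(p(k))-\big(\tfrac12-\varepsilon\sqrt N\big)\eta\|Hp(k)\|\le V(p(k))-0.4\,\eta\|Hp(k)\| .
\]
Suppose that $W(0),\dots,W(k)$ are in the ball. The first $k$ steps then have total length at most $2.75\,V(p(0))$, and the next has length at most $1.1\|p(k)\|\le1.1\,V(p(0))$. Since $4V(p(0))\le4\sqrt{N/\lambda_*}\,\|v(0)\|\le R$, the induction closes, and \eqref{eq:rec} holds for all $k$.

Multiply \eqref{eq:rec} by $H^{1/2}$ and use $\eta\|H\|\le1$ and $\|Hp\|^2=u^THu\ge\lambda_0\|u\|^2$. This gives
\[
\|u(k+1)\|^2\le\|u(k)\|^2-\eta\big(2(1-\varepsilon)-(1+\varepsilon)^2\big)\|Hp(k)\|^2\le\Big(1-\frac{\eta\lambda_0}2\Big)\|u(k)\|^2 .
\]

With $\varepsilon=1/(10\sqrt N)$ for GD, both methods have $\zeta^{-2}\le C\ell/\lambda_*$, $B\le C\ell$ and $R^2\le C\ell t/\lambda_*$. The stated widths therefore meet the conditions of Lemma \ref{lem:stab}.
\end{proof}

\section{Proof of Section \ref{sec:lower}}

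\subsection{Proof of Theorem \ref{thm:spike}}
In each case we prescribe a bounded number of \emph{special} neurons. The remaining neurons are required to satisfy Lemma \ref{lem:bulk}, an independent event of probability at least $1/2$. We use two large parameters $\kappa$ and $\Lambda$. Except in probability bounds, the constants $c,C$ and those in $\mathcal O(\cdot)$ do not depend on them. A term $o(1)$ tends to zero as $m\to\infty$, uniformly in $d$, when $\kappa$ and $\Lambda$ are fixed.

\begin{proof}[Proof of (1)]
Let $z^*$ maximize $|\sigma''|$, and put $M=|\sigma''(z^*)|>0$. On the maximal interval around $z^*$ where $|\sigma''|\ge M/2$, the function $\sigma'''$ vanishes at $z^*$ but not identically. So for large $\kappa$ this interval contains a point $z^\circ$ with $\kappa|\sigma'''(z^\circ)|=1$. Assume $\kappa\ge\Lambda$, and define $\kappa'\asymp\kappa$ by
\[
\kappa'M=\kappa|\sigma''(z^\circ)|+\Lambda .
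\]
For $r=1,2$ write $\kappa_r=\|w_{rs}\|^2/(d\sqrt{mn_1})$ and $\omega_r=w_r'/\|w_r'\|$. We require $a_1=-a_2$ and
\begin{gather}
\|\omega_{rs}\|^2\ge\tfrac12,\qquad c\le\sqrt d\,|\omega_r^T(x_i'-x_1')|\le C\quad(i\ne1),\label{eq:c1}\\
\kappa_1\in[\kappa,\kappa+1],\qquad \kappa_2\in[\kappa',\kappa'+1],\label{eq:c2}\\
|w_1^Tx_1-z^\circ|\le\kappa^{-3},\qquad |w_2^Tx_1-z^*|\le\kappa^{-3}.\label{eq:c3}
\end{gather}

\emph{Probability.} The vector $\omega_r$ is uniform on the sphere. The first condition in \eqref{eq:c1} has probability at least $1/2$. A coordinate of $\sqrt d\,\omega_r$ has variance at most $1$ and a uniformly bounded density near $0$. So \eqref{eq:c1} has probability at least $1/4$ for suitable $c,C$.

Given $\omega_r$, condition \eqref{eq:c2} puts $\|w_r'\|^2$ in an interval of length at least $1$ inside $[d+1,C\kappa d\sqrt m]$. The $\chi^2_{d+1}$ density at $s\ge d+1$ is at least $\frac12e^{-s/2}$. Given $w_r'$, condition \eqref{eq:c3} puts the bias in an interval of length $2\kappa^{-3}$ within distance $\|w_r'\|+C$ of $0$. Together the conditions have probability at least $e^{-Cd\sqrt m}$.

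\emph{Initial state.} For $r=1,2$ we have $\|w_r'\|/(d\sqrt m)=o(1)$, and $|w_r^Tx_i|\asymp\sqrt\kappa\,m^{1/4}$ for $i\ne1$. Recall that $\sigma''$ and $\sigma'''$ vanish at infinity and that $\sigma$ is Lipschitz. So neuron $r$ contributes $-a_r\kappa_r\sigma''(w_r^Tx_1)\e_1+o(1)$ to $v$, where $\e_1$ is the first basis vector of $\R^n$, and
\[
K_r=-a_r\kappa_r\sigma'''(w_r^Tx_1)\,\e_1x_1^T+o(1).
\]
By \eqref{eq:c2} and \eqref{eq:c3},
\[
\kappa_1|\sigma'''(w_1^Tx_1)|=1+\mathcal O(\kappa^{-1}),\qquad \kappa_2|\sigma'''(w_2^Tx_1)|=\mathcal O(\kappa^{-2}).
\]
With Lemma \ref{lem:bulk} we get $v(0)=\pm\Lambda\e_1+\mathcal O(1)$ and $cI\preceq KK^T\preceq CI$. For large $\Lambda$, \eqref{eq:step} then gives $|\alpha_1|\ge c\Lambda$ and $\|\alpha\|\le C\Lambda$. For GD this uses $\eta d^2\asymp1$, and for NGD it uses $((KK^T)^{-1})_{11}\ge1/\|KK^T\|$.

\emph{The first step.} Both special neurons move by at most $C\Lambda$, so $\kappa_1$ and $\kappa_2$ change by $o(1)$. The preactivation $w_1^Tx_1$ moves by at least $c\Lambda$. Fix $\Lambda$ so that this exceeds the diameter of the bounded set $\{|\sigma''|\ge M/4\}$. The preactivation then leaves this set, and the contribution of neuron $1$ to $v_1$ changes by at least $\kappa M/5$.

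The preactivation $w_2^Tx_1$ moves by $\mathcal O(\Lambda\kappa^{-2})+o(1)$, so the contribution of neuron $2$ changes by $\mathcal O(1)$. By Lemma \ref{lem:bulk}, the remaining neurons change $v_1$ by $\mathcal O(\Lambda)$. Hence
\[
|v_1(1)|\ge\kappa M/5-C\Lambda,\qquad\|v(0)\|\le C\Lambda .
\]
For large $\kappa$ we have $v_1(1)^2>A\|v(0)\|^2$. Since $x_1$ is interior, this gives both $\tL(1)>A\tL(0)$ and $L(1)>AL(0)$.
\end{proof}

For $\relu$, the special neurons have a large bias. Say that a neuron has \emph{level} $\rho$ if
\[
w_b\in[\rho,\rho+1],\qquad |w_0|\le C,\qquad \|w_s\|^2\le Cd,\qquad |w'^Tx_i'|\le C\ \text{ for all }i.
\]
For a suitable $C$ this has probability at least $ce^{-(\rho+1)^2/2}$. Such a neuron has $z_i=\rho+\mathcal O(1)$ for all $i$. For $i\le n_1$ and $\rho\ge1$ it satisfies
\begin{equation}\label{eq:level1}
|\psi_i|\le C(\rho^2/d+\rho),\qquad\|\nabla\psi_i\|\le C(\rho^2/d+1),\qquad|\partial_{w_b}\psi_i|\le C\rho .
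\end{equation}
Let $\one\in\R^n$ be the unit vector with entries $0$ for $i\le n_1$ and $n_2^{-1/2}$ otherwise, and let $\e_b$ be the bias direction. As $\rho\to\infty$, uniformly in $d$, the neuron contributes $a_r\rho^3m^{-1/2}(\one+o(1))$ to $v$, and
\begin{equation}\label{eq:level2}
K_r\e_b=\frac{3a_r\rho^2}{\sqrt m}(\one+o(1)),\qquad\|K_r\|\le\frac{C\rho^2}{\sqrt m}.
\end{equation}

\begin{proof}[Proof of (2)]
Let $\rho^2=\kappa d\sqrt m$ and $S=\rho^3/\sqrt m=(\kappa d)^{3/2}m^{1/4}$. Give neuron $1$ the sign $+1$ and level $\rho_1=2\rho$. Give neuron $2$ the sign $-1$ and level $\rho_2=\rho$. This has probability at least $e^{-Cd\sqrt m}$.

By \eqref{eq:level1} and Lemma \ref{lem:bulk}, the interior part of $u(0)$ has norm at most $C(d+\kappa d+d\rho/\sqrt m)=o(S)$. So $u(0)=7S(\one+o(1))$. Since $\rho^2\ge d$, we also have $\|J_r\|\le C\rho^2/\sqrt m$ for $r=1,2$. Let $\bar x$ be the mean of the boundary samples. The steps of the two neurons are
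\[
\xi_r=-21\,a_r\,\eta S\frac{\rho_r^2}{\sqrt m}\,(\bar x+o(1)),\qquad\text{where}\quad \eta S\frac{\rho^2}{\sqrt m}=\eta d^2\kappa^2\rho\asymp\kappa^2\rho .
\]
All inner products of samples are nonnegative, so $\bar x^Tx_n\ge1/n_2$. For large $\kappa$, neuron $1$ therefore becomes inactive at $x_n$, while $w_2(1)^Tx_n\ge c\kappa^2\rho$.

Since $\|\alpha\|=\eta\|Du(0)\|\le CS/d$, Lemma \ref{lem:bulk} shows that the remaining neurons change $u_n=v_n$ by at most $C(S/d)(1+\kappa^3d/\sqrt m)\le CS$. Thus $|u_n(1)|\ge(c\kappa^6-C)S$, and $L(1)>AL(0)$ for large $\kappa$.
\end{proof}

\begin{proof}[Proof of (3)]
Let $\Lambda\ge2\kappa^3$ be an integer. Give neuron $1$ the sign $-1$ and level $\kappa m^{1/4}$. Give $\Lambda^4$ further neurons the sign $+1$ and level $m^{1/4}/\Lambda$. This has probability at least $e^{-C\sqrt m}$, and
\[
v(0)=m^{1/4}\big((\Lambda-\kappa^3)\one+o(1)\big),\qquad K_1\e_b=-3\kappa^2(\one+o(1)).
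\]
By \eqref{eq:level2} and Lemma \ref{lem:bulk}, $KK^T\succeq cI$, and the matrix $K$ with the block $K_1$ removed has norm at most $C$.

Raising the bias of neuron $1$ by $\eta m^{1/4}(\Lambda-\kappa^3)/(3\kappa^2)$ solves $K\xi=-\eta v(0)$ up to an error $o(m^{1/4})$, which a correction of length $o(m^{1/4})$ removes. The NGD step is the shortest solution, so $\|\xi\|\le\eta\Lambda m^{1/4}/\kappa^2$. The last row of $K\xi=-\eta v(0)$ now reads
\[
\frac{3\kappa^2(1+o(1))}{\sqrt{n_2}}\,x_n^T\xi_1=\eta m^{1/4}\Big(\frac{\Lambda-\kappa^3}{\sqrt{n_2}}+\mathcal O\Big(\frac\Lambda{\kappa^2}\Big)\Big).
\]
Fix $\kappa$ large. Then $x_n^T\xi_1\ge c\Lambda\kappa^{-2}m^{1/4}$, so neuron $1$ contributes at least $c\Lambda^3\kappa^{-6}m^{1/4}$ in absolute value to $v_n(1)$.

We have $\|\alpha\|\le C\Lambda m^{1/4}$. By \eqref{eq:level2}, each of the other $\Lambda^4$ special neurons moves by at most $Cm^{1/4}/\Lambda$. Together they contribute $\mathcal O(\Lambda m^{1/4})$ to $v_n(1)$, and by Lemma \ref{lem:bulk} so do the remaining neurons. Hence
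\[
|v_n(1)|\ge(c\Lambda^3\kappa^{-6}-C\Lambda)m^{1/4},\qquad\|v(0)\|\le2\Lambda m^{1/4}.
\]
A large $\Lambda$ gives $\tL(1)>A\tL(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}
\begin{proof}
Put $\nu=\lambda_*d^2$. By the min-max principle and Lemma \ref{lem:eig}, the $n_2$ smallest eigenvalues of $H$ are at most $\mu$, and the others lie in $[\nu,C_1\nu]$ for a constant $C_1\ge1$. Choose $d_0$ so that $\nu\ge4\mu$. Let $\Pi$ be the spectral projection onto the small eigenvalues, and put $X_k=\|\Pi p(k)\|$ and $Y_k=\|(I-\Pi)p(k)\|$, where $p=\Gamma v$ as before.

Take a unit vector $b$ in the range of $\Pi$. Since $\Gamma^T\Gamma=\tH^{-1}$, we have $\|\Gamma^Tb\|\asymp1$. Up to a deterministic shift, $b^Tp(0)$ equals $m^{-1/2}\sum_ra_r\,b^T\Gamma\Psi(w_r)$. The summands have variance at least $c$ by Lemma \ref{lem:eig}(2), and third absolute moments at most $C$. By the Berry--Esseen theorem, $X_0\ge2c_1$ with probability at least $0.95$, for a constant $c_1>0$ and $m\ge m_0$.

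Use Lemma \ref{lem:stab} with $3e^{-t}=0.05$. It gives $Y_0\le C$, with $C$ independent of $\varepsilon$. Choose $c_2\le1$ so that $c_2Y_0\le c_1$, and then take $\varepsilon=\min\{c_2/(4C_1),1/(10\sqrt N)\}$. For $m\ge m_0$, the recursion \eqref{eq:rec} holds for all $k$, and so
\begin{align*}
X_{k+1}&\ge(1-\eta\mu)X_k-\varepsilon\eta(\mu X_k+C_1\nu Y_k),\\
Y_{k+1}&\le(1-\eta\nu)Y_k+\varepsilon\eta(\mu X_k+C_1\nu Y_k).
\end{align*}
It follows that
\[
X_{k+1}-c_2Y_{k+1}\ge(1-2\eta\mu)X_k-c_2(1-\eta\nu/2)Y_k\ge(1-2\eta\mu)(X_k-c_2Y_k).
\]
Note that $2\eta\mu\le\min\{1/2,C/d^2\}$. Thus $\|p(k)\|\ge c_1(1-2\eta\mu)^k$, and the claim follows from $L(k)\ge\frac12\lambda_0\|p(k)\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
By Lemma \ref{lem:standard}(2), it suffices to find a law $Q$ of the initialization with $\mathrm{KL}(Q\|P)\le Cm$ and $Q(\F_A)\ge1/2$.

Lowering the biases by $B$ amounts to replacing $\sigma$ by $\sigma_B=\tanh(\cdot-B)$, which is again smooth. Let $H_B,\tH_B,\mu_B$ be the corresponding quantities. The derivatives of $\tanh$ vanish at $-\infty$, so the formula for $\nabla\psi_i$ and the Cauchy--Schwarz inequality give $\operatorname{tr}\tH_B\to0$ as $B\to\infty$, uniformly in $d$.

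\begin{proof}[Proof for GD]
Choose $B$ with $\operatorname{tr}\tH_B\le\underline\lambda/10$, where $\underline\lambda$ is the constant of Lemma \ref{lem:eig} for $\tanh$. Let $Q$ lower all biases by $B$, so that $\mathrm{KL}(Q\|P)=mB^2/2$. Then $\|H_B\|\le\|H\|$ and $\mu_B\le\lambda_0/10$. For $d\ge d_0$, Theorem \ref{thm:slow} applied to $\sigma_B$ gives, with $Q$-probability at least $9/10$,
\[
L(k)\ge c\,(1-0.4\,\eta\lambda_0)^k\qquad\text{for all }k.
\]
For large $k$ this exceeds $A(1-\eta\lambda_0/2)^kL(0)$. For $d<d_0$ the claim follows from Theorem \ref{thm:spike}(1).
\end{proof}

\begin{proof}[Proof for NGD]
Choose $\omega\in\R^{d+1}$ with $\|\omega\|\le C$ and $|\omega^T(x_i'-x_n')|\ge1$ for all $i<n$. A suitable multiple of a Gaussian vector in the span of these differences does this with positive probability.

We choose large parameters $B_1,B_2,B_3$ in this order, and then $m_0$. Put $\varepsilon_1=e^{-2B_1}$ and $\Lambda=C_2B_1\varepsilon_1<1$, where the constant $C_2$ is fixed below. Under $Q$ the neurons are independent and form two groups.
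\begin{itemize}
\item Group I has $\lceil m/2\rceil$ neurons. For each, $w'$ is an equal mixture of $\mathcal N(\pm B_3\omega,I)$, the preactivation $z_n$ is uniform on $[-B_1-1,-B_1]$, and the sign has mean $\Lambda$. These three are independent, and the first two determine the bias.
\item Group II has the original law, with the biases lowered by $B_2$.
\end{itemize}
By the chain rule, a neuron of group I has relative entropy at most $\frac12B_3^2\|\omega\|^2+\frac12\E w_b^2+C$. This is bounded independently of $d$, so $\mathrm{KL}(Q\|P)\le C(B_1,B_2,B_3)\,m$. In the rest of the proof, $c$ and $C$ do not depend on $B_1,B_2,B_3$.

For a neuron of group I and $i<n$, we have $|z_i|\ge B_3-B_1-1-|Z|$, where $Z$ is centered Gaussian with variance at most $4$. The derivatives of $\tanh$ decay exponentially. Hence $\E\|\nabla\psi_i\|^2\to0$ and $\E\psi_i\to0$ as $B_3\to\infty$, uniformly in $d$. For boundary $i$, the second limit holds because the two components of the mixture give opposite values of $\tanh$ in the limit.

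Write the last row of $K$ as $(k_{\rm I},k_{\rm II})$. On group I we have $\sigma'(z_n)\asymp\varepsilon_1$, so $\|k_{\rm I}\|\asymp\varepsilon_1$. By the inequalities of Markov and Chebyshev, the following hold together with $Q$-probability at least $1/2$:
\begin{enumerate}
\item[(a)] $-v_n(0)\asymp\Lambda\sqrt m$, and group II and the target contribute $\mathcal O(1)$ to $v_n(0)$;
\item[(b)] for $i<n$, $|v_i(0)|\le\varepsilon_3\sqrt m$, and row $i$ of $K$ restricted to group I has norm at most $\varepsilon_3$;
\item[(c)] $\|k_{\rm II}\|\le\varepsilon_2$ and $KK^T\succeq\lambda_2I$.
\end{enumerate}
Here $\varepsilon_2\to0$ as $B_2\to\infty$, and $\varepsilon_3\to0$ as $B_3\to\infty$. The number $\lambda_2>0$ comes from group II and Lemma \ref{lem:eig}(2) for $\sigma_{B_2}$, so it does not depend on $B_3$ or $d$.

We compare the NGD step $\xi$ with $\hat\xi=\eta|v_n(0)|\,(k_{\rm I},0)/\|k_{\rm I}\|^2$. The step $\hat\xi$ moves the preactivation $z_n$ of each neuron in group I in the direction of its sign, by an amount of order $\Lambda/\varepsilon_1=C_2B_1$. Fix $C_2$ so that this amount is at least $3B_1$. Afterwards $a_r\tanh(z_n)\ge1/2$ throughout group I, and so
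\[
v_n(W(0)+\hat\xi)\ge c\sqrt m,\qquad\|\hat\xi\|\le CB_1\sqrt m .
\]
The vector $K\hat\xi+\eta v(0)$ has last coordinate zero, and by (b) its norm is at most $CB_1\varepsilon_3\sqrt m$. Since $\xi$ is the shortest solution of $K\xi=-\eta v(0)$,
\[
\|\xi\|\le\|\hat\xi\|+CB_1\varepsilon_3\sqrt{m/\lambda_2}.
\]
The last row of the same equation and (c) give
\[
\hat\xi^T\xi\ge\|\hat\xi\|^2-C(\varepsilon_2/\varepsilon_1)\|\hat\xi\|\,\|\xi\| .
\]
Expanding $\|\xi-\hat\xi\|^2$, we see that $\|\xi-\hat\xi\|/\sqrt m$ is as small as we wish once $B_2$ and then $B_3$ are large. We may also assume $\varepsilon_3\le\Lambda$.

The function $v_n$ is $\sqrt2$-Lipschitz, so $v_n(1)\ge c\sqrt m$. On the other hand, $\|v(0)\|\le C\Lambda\sqrt m$. Since $\Lambda\to0$ as $B_1\to\infty$, a large $B_1$ gives $\tL(1)>A\tL(0)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
We have $\F_A\subset\F_1$ and $\lambda_*\asymp1$. Apply Theorem \ref{thm:upper} with $t=c\min\{m,d\sqrt m\}$ for tanh and $t=c\sqrt m$ for $\relu$. This gives the lower bounds on $-\log P(\F_A)$. Theorems \ref{thm:spike} and \ref{thm:linear} give the upper bounds. The last column follows because $\min\{m,d\sqrt m\}\ge s$ if and only if $m\ge\max\{s,s^2/d^2\}$.
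\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:point}
Let $\beta_i=\beta_i(w)=1+\|w\|^2/d+z_i^2$. With constants depending only on $\sigma$, we have $\E e^{c\beta_i}\le C$ for $w\sim\mathcal N(0,I)$. For all $w,\xi\in\R^{d+2}$ we have $|\psi_i(w)|\le C\beta_i^{3/2}$, $\|\nabla\psi_i(w)\|\le C\beta_i$ and
\[
\|\nabla\psi_i(w+\xi)-\nabla\psi_i(w)\|\le C\beta_i\min\{1,\|\xi\|\}+C
\begin{cases}
\|\xi\|^2/d&\text{for smooth }\sigma,\\
\|\xi\|^2+\beta_iI\{|z_i|\le2\|\xi\|\}&\text{for }\relu .
\end{cases}
\]
\end{lemma}

\begin{proof}
The variable $z_i$ has variance at most $2$, and $\|w\|^2/d$ is at most three times an average of squared standard Gaussians. This gives the exponential moment. The gradient is $\sigma'(z_i)x_i$ for $i>n_1$, and
\[
\nabla\psi_i=\frac1d\Big(\big(\sigma''(z_i)w_0-\sigma'''(z_i)\|w_s\|^2\big)x_i+\big(\sigma'(z_i),\,-2\sigma''(z_i)w_s,\,0\big)\Big)\qquad(i\le n_1).
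\]
The bounds on $\psi_i$ and $\nabla\psi_i$ follow.

For smooth $\sigma$, the gradient and the Hessian both have norm at most $C(1+\|w\|^2/d)$. Use the Hessian if $\|\xi\|\le1$, and bound the two gradients separately otherwise.

For $\relu$, a change in $\sigma'''(z_i)$ requires $|z_i|\le2\|\xi\|$ and costs at most $C\|w\|^2/d$. The other terms change by at most $C(\|w\|/d+|z_i|+\|\xi\|)\|\xi\|\le C(\sqrt{\beta_i}\,\|\xi\|+\|\xi\|^2)$. Finally, $\sqrt{\beta_i}\,\|\xi\|\le\beta_i\min\{1,\|\xi\|\}+\|\xi\|^2$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Remove $N_0$ specified neurons. Let $v^{\rm rest}$ be the part of $v$ due to the remaining neurons and the targets, and let $K^{\rm rest}$ be its Jacobian. If $m\ge m_0(N_0)$, then with probability at least $1/2$ over the remaining neurons,
\[
\|v^{\rm rest}\|\le C,\qquad cI\preceq K^{\rm rest}(K^{\rm rest})^T\preceq CI,
\]
and for every $\alpha\in\R^n$ the step $-K^T\alpha$ changes $v^{\rm rest}$ by at most $C(\|\alpha\|+\|\alpha\|^3/m)$. The constants $c,C$ are as in Section \ref{sec:lower} and do not depend on $N_0$.
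\end{lemma}

\begin{proof}
Put $\bar\beta_r=\max_i\beta_i(w_r)$. By Lemma \ref{lem:point} and Markov's inequality, with probability at least $1/2$,
\[
\|v^{\rm rest}\|\le C,\qquad\frac1m\sum_r\bar\beta_r^3\le C,\qquad
\Big\|K^{\rm rest}(K^{\rm rest})^T-\frac{m-N_0}m\tH\Big\|\le\frac C{\sqrt m},
\]
where $r$ runs over the remaining neurons. Lemma \ref{lem:eig} then gives the matrix bounds. Neuron $r$ moves by $\|\xi_r\|\le C\bar\beta_r\|\alpha\|/\sqrt m$. By Lemma \ref{lem:point}, its contribution changes by at most $Cm^{-1/2}(\bar\beta_r+\|\xi_r\|^2)\|\xi_r\|$. Summing over $r$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:standard}
(1) (Gaussian isoperimetry \cite{Bor}.) If $W$ is a standard Gaussian vector and $\mathcal G$ is a Borel set with $P(W\in\mathcal G)\ge1/2$, then $P(\operatorname{dist}(W,\mathcal G)\ge s)\le e^{-s^2/2}$ for all $s>0$.

(2) For probability measures $P,Q$ and an event $\F$, we have $Q(\F)\log(1/P(\F))\le\mathrm{KL}(Q\|P)+\log2$.
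\end{lemma}

Part (2) is the data-processing inequality for the indicator of $\F$, combined with the bound $\log2$ on the binary entropy.

\end{document}
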